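# A LINEAR-TIME METHOD FOR OPTIMUM INTEGER BIT LOADING IN MULTIUSER OFDM SYSTEMS WITH SUCCESSIVE DECODING

Claude

*Autonomous unpublished manuscript*

**Abstract–** We study the minimization of total transmit power when $K$ users share $N$ subcarriers by superposition and successive decoding, and every user has its own rate target. Bit numbers are integers, and power follows the exponential power–rate model. On each subcarrier, the bits of each user may be bounded from both sides and the cumulative bits from above. The number of users per subcarrier is not limited. For one user, Hatam and Masnadi-Shirazi found the optimum in $O(N)$ operations. We prove that an exact optimum for $K$ users can be found deterministically in $K^{O(1)}N$ operations. As in their work, arithmetic, comparisons, floors, logarithms and powers of two have unit cost. The count does not depend on the targets, the bounds or the channel gains, and it is optimal for every fixed $K$.

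**Keywords–** Optimum bit loading, multiuser OFDM, successive decoding, discrete optimization, network flows

## 1. INTRODUCTION

An orthogonal frequency division multiplexing (OFDM) system divides its channel into subcarriers of unequal quality. Bit loading decides how many bits each subcarrier carries. When the receiver cancels interference successively, several users can occupy one subcarrier, and a bit given to one user changes the power needed by others. We seek the integer loading of least total power that meets the target of every user.

The single-user problem is well understood. In [1], Hatam and Masnadi-Shirazi derive a formula for the optimum under bit and power bounds and evaluate it in $O(N)$ operations, regardless of the target and the bounds. This improves on the $O(N\log N)$ method of [2]. Linear-time loading was also studied in [3], and the reduction in [4] gives linear time even with bounds on disjoint groups of subcarriers.

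For several users with real-valued rates, the problem is convex and is treated in [5, 6]. Limiting the number of users per subcarrier leads to different problems, several of which are NP-hard [7].

With integer rates, the multiuser problem can be written as a flow problem with separable convex costs, so scaling methods [8] apply. For fixed $K$ and total target $R$, the block-structured algorithm of [9] takes $O(N\log N\log R)$ time. For general convex costs, a dependence on $R$ is unavoidable [10]. It has been removed for linear block-structured programs [11] and for some real-valued convex flows, including quadratic ones [12]. Those results do not cover integer variables with exponential costs.

Here we extend the $O(N)$ bound of [1] from one user to any number of users, at the price of a factor polynomial in $K$. To our knowledge, this is the first exact algorithm for $K\ge2$ whose operation count is independent of the targets and bounds.

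Section 2 formulates the problem and section 3 collects the tools. Section 4 gives the algorithms, the main theorem and a comparison with earlier methods. Section 5 contains an example. The proofs are in Appendix A.

## 2. OPTIMUM MULTIUSER BIT LOADING

Let $H_{ki}\neq0$ be the gain of user $k$ on subcarrier $i$, $\sigma_i^2$ the noise variance and $\Gamma$ the SNR gap. Put $C_{ki}=\Gamma\sigma_i^2/|H_{ki}|^2$. On each subcarrier, list the users by nonincreasing $C_{ki}$, with ties broken in a fixed way. The receiver decodes this list from last to first.

Let $b_{ki}$ be the number of bits of user $k$. Let $S_{ki}$ be the sum of $b_{ki}$ and the bits of the users listed before $k$. The power of user $k$ on subcarrier $i$ is

$$p_{ki}=C_{ki}\left(2^{S_{ki}}-2^{S_{ki}-b_{ki}}\right).\tag{1}$$

For $\Gamma=1$, these are the powers of least sum that achieve the given rates on a Gaussian multiple-access channel [5]. For $\Gamma>1$ we take (1) as the model, so the gap multiplies all powers. The problem is

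$$\text{Minimize }\sum_{k,i}p_{ki}\quad\text{subject to}\quad\sum_i b_{ki}=B_k,\quad \ell_{ki}\le b_{ki}\le u_{ki},\quad S_{ki}\le v_{ki},\quad b_{ki}\in\mathbb Z.\tag{2}$$

Targets and bounds are nonnegative integers. We assume $R=\sum_{k\le K}B_k\ge1$ and replace any absent upper bound by $R$. Logarithms have base 2.

The choice $v_{ki}=\lfloor\log(1+\bar P/C_{ki})\rfloor$ guarantees $p_{ki}\le\bar P$. For $K=1$ it is equivalent to that power mask, so (2) contains the nonnegative integer loading problem of [1]. For $K\ge2$ it is only a sufficient condition, and we do not treat exact power masks.

It is convenient to give every subcarrier the same number of bits. Add an idle user, listed last everywhere, with $C=0$, bounds $[0,R]$ and target $(N-1)R$. There are now $n=K+1$ users, with target vector $B$.

When discussing one subcarrier, we drop $i$ and number the users by their positions in its list. Write $[j]=\{1,\dots,j\}$, $x(A)=\sum_{k\in A}x_k$ and $S_j(x)=x([j])$. The admissible vectors and their power are

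$$D=\{x\in\mathbb Z^n:\ \ell\le x\le u,\ \ S_j(x)\le v_j\ (0<j<n),\ \ S_n(x)=R\},\tag{3}$$

$$P(x)=\sum_{j=1}^{n-1}w_j\left(2^{S_j(x)}-1\right),\qquad w_j=C_j-C_{j+1}\ge0.\tag{4}$$

Relation (4) follows from (1) by summation by parts. Problem (2) asks for $b_i\in D_i$ with $\sum_ib_i=B$ and least $\sum_iP_i(b_i)$. In such sums, coordinates are matched by user.

An *operation* is a real arithmetic operation, comparison, floor, logarithm or evaluation of a power of two. We count operations, not bit complexity.

## 3. DISCRETE OPTIMIZATION TOOLS

### a) Lagrange multipliers

A *loading* is a choice of $b_i\in D_i$ for every $i$. Its *excess* is $e=\sum_ib_i-B$, whose coordinates sum to zero. Its *deviation* is $d=\|e\|_1/2$.

For prices $\lambda\in\mathbb R^n$, put $F_i(x)=P_i(x)-\lambda\cdot x$. A loading is *supported* by $\lambda$ if each $b_i$ minimizes $F_i$ on $D_i$. Summing over $i$ shows that a supported loading has the least power among loadings with the same excess [13].

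### b) Bit exchanges

The *exchange* $k\to k'$ is the vector with $-1$ at $k$, $+1$ at $k'$ and zeros elsewhere. It goes *into* $A$ if $k\notin A$ and $k'\in A$. An exchange $z$ is *feasible* at $x$ if $x+z\in D$. The next two lemmas express standard exchange properties from discrete convex analysis [14]; we prove the forms we need.

**Lemma 1:** For $x,y\in D$, the vector $y-x$ is a sum of $\|y-x\|_1/2$ exchanges with the following property. If $z$ is the sum of any of these exchanges, then $x+z$ and $y-z$ lie in $D$, their values of each $S_j$ lie between $S_j(x)$ and $S_j(y)$, and for all prices

$$F(x+z)+F(y-z)\le F(x)+F(y).\tag{5}$$

**Lemma 2:** For a set $A$ of users, let $\varphi(t)=\min\{F(x):x\in D,\ x(A)=t\}$. The domain of $\varphi$ is an interval of integers, and $\varphi$ is convex on it. If $x$ attains $\varphi(t)$ and $t+1$ is in the domain, then adding to $x$ a feasible exchange into $A$ that is cheapest for $F$ gives a vector attaining $\varphi(t+1)$.

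### c) Selection

A median can be found in linear time [15]. The $q$ smallest keys of a heap-ordered tree of bounded degree can be found in $O(q)$ operations, visiting a node only after its parent [16, 17].

Now take $N$ nondecreasing lists whose entries can only be generated in order. Build a binary heap on their first entries and hang the rest of each list below its first entry. The $q$ smallest entries are then found with $O(N+q)$ operations and generated entries. Ties are broken by list and then by position in the list.

### d) Indexing short sums

Frank and Tardos [18] prove the following. Given a nonzero $p\in\mathbb Q^m$ and an integer $L\ge2$, one can compute, in a number of operations polynomial in $m$ and $\log L$, a decomposition $p=\sum_{r=1}^{h}\mu_rz_r$. Here $h\le m$, the $\mu_r$ are positive rationals, the $z_r$ are nonzero integer vectors, and

$$\|z_r\|_\infty\le2^{m^2+m}L^m\quad(r\ge1),\qquad L\mu_r\|z_r\|_\infty\le\mu_{r-1}\quad(r\ge2).\tag{6}$$

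**Lemma 3:** For nonzero $p\in\mathbb Z^m$, there is a strictly increasing list of $2^{O(m^3)}$ rationals containing $\alpha\cdot p$ for every $\alpha\in\{-2,\dots,2\}^m$. Any entry can be computed from its index in $m^{O(1)}$ operations. Within the same bound one can compute a *code* of $O(m^3)$ bits which, together with $\alpha$, determines the index of $\alpha\cdot p$.

## 4. SOLVING THE PROBLEM

The method has two stages. The first finds a supported loading of deviation $O(nN\log n)$, however large the targets are. It uses the fact that doubling a power threshold admits at most one more bit per subcarrier. The second stage removes the remaining deviation.

**Some definitions:**

On one subcarrier, put

$$s_j=\max\{\ell([j]),\ R-u([n]\setminus[j])\}.$$

Every $x\in D$ has $S_j(x)\ge s_j$. If $D\ne\emptyset$, then $s_0=0$, $s_n=R$ and $\ell_j\le s_j-s_{j-1}\le u_j$. Hence a single vector $x^0\in D$ attains all the $s_j$, and it minimizes $P$. This also gives an $O(n)$ test for $D\neq\emptyset$. We assume that every $D_i$ is nonempty and $B\ge\sum_i\ell_i$, since otherwise (2) is infeasible.

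For $w_j>0$, let $a_j=\lceil\log w_j\rceil$. For an integer *level* $T$, define

$$c_j(T)=\min\{v_j,\ \max\{s_j,\ T-a_j\}\}.\tag{7}$$

Set $c_j(T)=v_j$ if $w_j=0$, and set $c_0(T)=0$ and $c_n(T)=R$. Define

$$D(T)=\{x\in D:S_j(x)\le c_j(T)\text{ for all }j\}.$$

For $x\in D(T)$, each $j$ with $0<j<n$ satisfies $S_j(x)=s_j$ or $w_j2^{S_j(x)}\le2^T$. Therefore

$$P(x)\le\min_DP+(n-1)2^T\qquad(x\in D(T)).\tag{8}$$

Call $T$ *feasible* if there are $b_i\in D_i(T)$ with $\sum_ib_i=B$. Every level above a feasible level is feasible. For a set $A$ of users, define

$$f_i(T,A)=\max_{x\in D_i(T)}x(A),\qquad g_T(A)=\sum_if_i(T,A)-B(A).$$

Let $T_{\min}=\min(s_j+a_j)$ and $T_{\max}=\max(v_j+a_j)$, taken over all subcarriers and all $j$ with $w_j>0$. Every vector of $D_i(T_{\min})$ minimizes $P_i$, and $D_i(T_{\max})=D_i$.

**Lemma 4:**

a) On each subcarrier,

$$f(T,A)=\min_{0\le j\le n}\big\{c_j(T)-\ell([j]\setminus A)+u(A\setminus[j])\big\}.\tag{9}$$

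A vector of $D(T)$ attains $f(T,A)$ if no exchange into $A$ keeps it in $D(T)$. Also, $0\le g_{T+1}(A)-g_T(A)\le N$.

b) The function $g_T$ is submodular, and $T$ is feasible if and only if $g_T\ge0$. One maximum-flow computation of $O(n^5N)$ operations finds a minimizer of $g_T$ and, if $T$ is feasible, a loading that shows it. We call this computation a *test*.

The first algorithm finds the least feasible level $T^*$. Its median search, in which equivalent subcarriers are merged, is in the spirit of [19]. Its last step is an integer form of the look-ahead Newton method of [20], and the analysis of that step follows the ideas of [20, 21].

**Algorithm 1: Finding the least feasible level**

The input has $T_{\min}$ infeasible and $T_{\max}$ feasible.

*Step 1-* Set $T_-=T_{\min}$ and $T_+=T_{\max}$. For each subcarrier, apply Lemma 3 to the vector $p$ listing $R$ and all its $\ell_j,u_j,v_j,s_j,a_j$. A list entry $\xi$ is a *candidate* while $T_-<\lfloor\xi\rfloor<T_+$. A subcarrier without candidates is *settled*.

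*Step 2-* Repeat the following until all subcarriers are settled. Each unsettled subcarrier offers the floor of its middle candidate. Test the median offer $T$, merging settled subcarriers as described in Appendix A. Set $T_+=T$ if $T$ is feasible, and $T_-=T$ otherwise.

*Step 3-* Each $g_T(A)$ is now affine in $T$ on $[T_-,T_+]$. Denote its slope by $\beta(A)$. Set $T=T_-$.

*Step 4-* Find $A$ minimizing $g_T$, and put $t=\lceil-g_T(A)/\beta(A)\rceil$. If $T+t$ is feasible, return $T^*=T+t$ and $A$. Otherwise replace $T$ by $T+2t$ if that level is infeasible, and by $T+t$ if it is feasible. Repeat this step.

*Stop*

**Lemma 5:** In $n^{O(1)}N$ operations, Algorithm 1 returns the least feasible level $T^*$ and a set $A$ with $g_{T^*-1}(A)<0$. In particular, $0\le g_{T^*}(A)<N$.

Thus the users in $A$ need all but fewer than $N$ of the bits available to them at level $T^*$. We give them all these bits and split the problem. This is an approximate version of the decomposition along tight sets used for lexicographically optimal bases [22].

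To *fix* an entry $b_{ki}$ means to set both of its individual bounds to a given value. The next algorithm receives a feasible instance and a set $U$ of users such that all entries of users outside $U$ are fixed. Initially $U$ contains all users.

**Algorithm 2: Finding nearly balanced prices**

*Step 1-* If $T_{\min}$ is feasible, return $\lambda=0$ and the loading given by its test.

*Step 2-* Find $T^*$ and $A$ by Algorithm 1, and replace $A$ by $A\cap U$. Take the loading given by the test of $T^*$. On each subcarrier, apply exchanges into $A$ within $D_i(T^*)$ until none is possible. Call the result $b'$, and put $B'=\sum_ib'_i$. Let $j_i$ attain the minimum in (9) for $T^*$ and $A$.

*Step 3-* Form two instances, both with targets $B'$.

- In the first, fix all entries at $b'$, except those of users in $A$ at positions at most $j_i$.
- In the second, fix all entries at $b'$, except those of users in $U\setminus A$ at positions greater than $j_i$.

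Apply the algorithm recursively with the sets $A$ and $U\setminus A$, obtaining loadings $b^1,b^2$ and prices on these two sets.

*Step 4-* Add a constant to the prices on $A$ so that

$$\min_{k\in A}\lambda_k-\max_{k\in U\setminus A}\lambda_k=n2^{T^*}.\tag{10}$$

*Step 5-* Put $b=b^1+b^2-b'$. On each subcarrier, apply a cheapest feasible exchange into $[j_i]$ as long as this strictly decreases $F_i$. Return $\lambda$ and $b$.

*Stop*

**Lemma 6:** In $n^{O(1)}N$ operations, Algorithm 2 returns prices and a loading supported by them, with deviation at most $(|U|-1)N(3+2\log n)$.

When the deviation is small, few subcarriers need further attention.

**Lemma 7:** Let $b$ be a supported loading of a feasible instance, with deviation $d>0$. For each exchange $z$, consider the subcarriers on which $z$ is feasible. Keep the $nd$ of them with the smallest $P_i(b_i+z)-P_i(b_i)$, or all of them if there are fewer. Then some optimal solution agrees with $b$ on every subcarrier that is kept for no $z$.

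To *prune* means to freeze the subcarriers that are not kept and subtract their bits from the targets. At most $n^3d$ subcarriers remain, and the excess is unchanged.

The last algorithm raises the prices on one side of a gap in the excesses and measures progress by $\Phi=\|e\|_2^2$. This device comes from market equilibrium algorithms [23, 24].

**Algorithm 3: Removing the deviation**

*Step 1-* If $e=0$, return the loading. Otherwise prune and set $\Phi_0=\Phi$.

*Step 2-* Sort the excesses, and let $\gamma$ be the largest difference between consecutive ones. If $\gamma\le1$, go to Step 4. Otherwise let $A$ be the set of users below this gap, and put $q=\lfloor\gamma/2\rfloor$.

*Step 3-* For each remaining subcarrier, consider the list of increments $\varphi_i(t+1)-\varphi_i(t)$, $t\ge b_i(A)$, from Lemma 2. Select the $q$ smallest increments overall and carry out their exchanges. Add the largest selected increment $\delta$ to all prices on $A$. Go to Step 1 if $\Phi\le\Phi_0/4$, and to Step 2 otherwise.

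*Step 4-* Prune, and remove the remaining deviation by successive shortest paths.

*Stop*

**Lemma 8:** Given a feasible instance and a loading of deviation $d$ with supporting prices, Algorithm 3 finds an optimal solution in $n^{O(1)}(N+d)$ operations.

**Theorem 1:** There is an absolute constant $c$ and a deterministic algorithm that, for all $K,N\ge1$, finds an optimal solution of (2), or reports infeasibility, in $O(K^cN)$ operations as defined in section 2. The bound is independent of the values of $B_k$, $\ell_{ki}$, $u_{ki}$, $v_{ki}$ and $C_{ki}$.

A solution has $KN$ entries, so the dependence on $N$ cannot be improved.

### a) Comparison with earlier methods

a) For $K=1$, Theorem 1 gives the $O(N)$ bound of [1]. For $K\ge2$, the cost couples the users, and there are $K$ multipliers in place of one. We obtain an algorithm, not a closed formula.

b) For fixed $K$, the general bound $O(N\log N\log R)$ of [9] becomes $O(N)$. This does not conflict with the lower bound of [10], because Algorithm 2 uses the exponential form of the cost.

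c) Without the individual bounds $\ell_{ki}$ and $u_{ki}$, one can regard bit position $s=0,1,\dots$ of subcarrier $i$ as an item that costs user $k$ the amount $C_{ki}2^s$. Unbalanced transportation algorithms [25, 26] then apply. Their time grows at least linearly with the total number of bit positions, whereas Theorem 1 does not depend on this number.

d) We have not optimized $c$, and the proof gives a large value. The improvement is in worst-case order. We make no claim about running times at practical sizes.

## 5. NUMERICAL EXAMPLE

The following example, which can be checked by hand, shows that the single-user greedy rule fails for two users. Take $K=N=2$, $B_1=B_2=4$ and $0\le b_{ki}\le3$, with no cumulative bounds. Let $(C_{11},C_{12})=(2,3)$ and $(C_{21},C_{22})=(5,40)$.

The greedy rule repeatedly adds the cheapest admissible bit of a user whose target is not yet met. It pays $2,3,4,6,11,22,44$ and $49$.

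Table 1. Greedy and optimal loadings

| Loading | Bits of user 1 | Bits of user 2 | Total power |
|---|---|---|---|
| Greedy | 2, 2 | 3, 1 | 141 |
| Optimal | 1, 3 | 3, 1 | 133 |

The second loading is supported by $\lambda_1=28$, $\lambda_2=80$ and price zero for the idle user, which certifies its optimality.

## 6. CONCLUSION

Under the power model (1), optimum integer bit loading remains linear in the number of subcarriers when any number of users share them by successive decoding. The operation count is polynomial in the number of users and independent of the targets, bounds and gains. We leave open whether $O(KN)$ operations suffice, and how to handle exact power masks for several users.

## REFERENCES

1. Hatam, M. & Masnadi-Shirazi, M. A. (2015). A fast analytical method for optimum integer bit loading in OFDM systems. *Iranian Journal of Science and Technology, Transactions of Electrical Engineering*.
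2. Wang, D., Cao, Y. & Zheng, L. (2010). Efficient two-stage discrete bit-loading algorithms for OFDM systems. *IEEE Transactions on Vehicular Technology*, Vol. 59.
3. Campello, J. (1999). Practical bit loading for DMT. *Proc. IEEE ICC*.
4. Schoot Uiterkamp, M. H. H., Gerards, M. E. T. & Hurink, J. L. (2020). On a reduction for a class of resource allocation problems. arXiv:2008.11829.
5. Tse, D. N. C. & Hanly, S. V. (1998). Multiaccess fading channels, Part I. *IEEE Transactions on Information Theory*, Vol. 44.
6. Wunder, G. & Michel, T. (2006). Optimal resource allocation for OFDM multiuser channels. arXiv:cs/0608023.
7. Salaün, L., Chen, C. S. & Coupechoux, M. (2019). Optimal joint subcarrier and power allocation in NOMA is strongly NP-hard. arXiv:1910.01331.
8. Hochbaum, D. S. & Shanthikumar, J. G. (1990). Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, Vol. 37.
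9. Hunkenschröder, C., Koutecký, M., Levin, A. & Vu, T. A. (2025). (Near)-optimal algorithms for sparse separable convex integer programs. *Proc. IPCO*.
10. Hochbaum, D. S. (1994). Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research*, Vol. 19.
11. Koutecký, M., Levin, A. & Onn, S. (2018). A parameterized strongly polynomial algorithm for block structured integer programs. arXiv:1802.05859.
12. Végh, L. A. (2011). Strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. arXiv:1110.4882.
13. Everett, H. (1963). Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, Vol. 11.
14. Murota, K. (2003). *Discrete Convex Analysis*. SIAM.
15. Blum, M., Floyd, R. W., Pratt, V., Rivest, R. L. & Tarjan, R. E. (1973). Time bounds for selection. *Journal of Computer and System Sciences*, Vol. 7.
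16. Frederickson, G. N. (1993). An optimal algorithm for selection in a min-heap. *Information and Computation*, Vol. 104.
17. Kaplan, H., Kozma, L., Zamir, O. & Zwick, U. (2019). Selection from heaps, row-sorted matrices, and X+Y using soft heaps. *Proc. SOSA*.
18. Frank, A. & Tardos, É. (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, Vol. 7.
19. Hochbaum, D. S. & Woeginger, G. J. (1999). A linear-time algorithm for the bottleneck transportation problem with a fixed number of sources. *Operations Research Letters*, Vol. 24.
20. Dadush, D., Koh, Z. K., Natura, B. & Végh, L. A. (2020). An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634.
21. Goemans, M. X., Gupta, S. & Jaillet, P. (2017). Discrete Newton's algorithm for parametric submodular function minimization. *Proc. IPCO*.
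22. Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, Vol. 5.
23. Devanur, N. R., Papadimitriou, C. H., Saberi, A. & Vazirani, V. V. (2008). Market equilibrium via a primal–dual algorithm for a convex program. *Journal of the ACM*, Vol. 55.
24. Duan, R. & Mehlhorn, K. (2015). A combinatorial polynomial algorithm for the linear Arrow–Debreu market. *Information and Computation*, Vol. 243.
25. Tokuyama, T. & Nakano, J. (1995). Efficient algorithms for the Hitchcock transportation problem. *SIAM Journal on Computing*, Vol. 24.
26. Brenner, U. (2008). A faster polynomial algorithm for the unbalanced Hitchcock transportation problem. *Operations Research Letters*, Vol. 36.
27. Ahuja, R. K., Magnanti, T. L. & Orlin, J. B. (1993). *Network Flows*. Prentice Hall.

## APPENDIX A

### Proof of Lemma 1

List the positions where $x$ exceeds $y$ as $k_1\le k_2\le\cdots$, repeating each according to the difference. List the positions where $y$ exceeds $x$ as $k'_1\le k'_2\le\cdots$ in the same way. The lists have equal length. Take the exchanges $k_t\to k'_t$.

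No two of them change a coordinate in opposite directions. The same holds for each $S_j$, because $\{t:k_t\le j\}$ and $\{t:k'_t\le j\}$ are initial segments and hence nested. Thus all coordinates and partial sums of $x+z$ and $y-z$ lie between those of $x$ and $y$, and both vectors belong to $D$.

Convexity of $2^s$ gives (5) for each term of (4). The price terms on the two sides are equal. ∎

### Proof of Lemma 2

If $y(A)>x(A)$, the decomposition of Lemma 1 contains an exchange $z$ into $A$. So the domain is an interval.

If $x$ and $y$ attain $\varphi(t-1)$ and $\varphi(t+1)$, then (5) gives $2\varphi(t)\le\varphi(t-1)+\varphi(t+1)$.

If they attain $\varphi(t)$ and $\varphi(t+1)$, then $F(y-z)\ge F(x)$, so (5) gives $F(x+z)\le F(y)$. ∎

### Proof of Lemma 3

Apply (6) with $L=8m$, and put $M_r=2m\|z_r\|_\infty$. List the numbers $\sum_r\mu_rt_r$, for integers $|t_r|\le M_r$, in lexicographic order of $(t_r)$. There are $2^{O(m^3)}$ tuples, and a tuple is recovered from its index by mixed-radix conversion.

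By (6), $M_r\mu_r\le\mu_{r-1}/4$. If two tuples first differ at $r$, the value of the later one exceeds that of the earlier one by at least

$$\mu_r-\sum_{r'>r}2M_{r'}\mu_{r'}\ \ge\ \mu_r-\tfrac12\sum_{r'\ge r}\mu_{r'}\ \ge\ \mu_r/3.$$

So the list is strictly increasing. The number $\alpha\cdot p$ has the tuple $t_r=\alpha\cdot z_r$. Hence $(z_1,\dots,z_h)$ serves as the code. ∎

### Proof of Lemma 4

a) For every $j$,

$$x(A)=S_j(x)-x([j]\setminus A)+x(A\setminus[j]).\tag{A1}$$

So each expression in (9) bounds $x(A)$ from above on $D(T)$.

Suppose no exchange into $A$ keeps $x$ in $D(T)$. Let $k$ be the last member of $A$ with $x_k<u_k$, and let $k'$ be the first nonmember with $x_{k'}>\ell_{k'}$. If $k$ does not exist, the bound for $j=0$ is attained. If $k'$ does not exist, the bound for $j=n$ is attained.

Otherwise $k'\to k$ is blocked by a partial sum. This forces $k<k'$ and $S_j(x)=c_j(T)$ for some $k\le j<k'$. The bound for this $j$ is attained, which proves (9).

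Each $c_j$ grows by 0 or 1 when $T$ grows by 1. By (9), so does $f$.

b) Build a network with a source, a sink, a node for each user and a path of $n$ nodes for each subcarrier. Put $\hat B=B-\sum_i\ell_i$. The arcs are:

- from the source to user $k$, with capacity $\hat B_k$;
- from the user at position $j$ to node $j$ of the path, with capacity $u_j-\ell_j$;
- from node $j$ to the next node (the sink if $j=n$), with capacity $c_j(T)-\ell([j])$.

The source arcs and the sink arcs have the same total capacity. So integer flows saturating the source arcs correspond, after adding back $\ell$, to loadings that show $T$ to be feasible.

Consider cuts whose source side contains exactly the users $A$. On each path, it is optimal to put an initial segment on the source side. By (9), the least capacity of such a cut is $\sum_k\hat B_k+g_T(A)$. The feasibility criterion follows from the max-flow min-cut theorem, and a minimum cut gives a minimizer of $g_T$. Up to a constant, $g_T$ is a partial minimum of a cut function, so it is submodular.

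A simple residual path visits each user at most once and spends at most $n$ nodes on each visit to a subcarrier. It therefore has $O(n^2)$ arcs. Dinic's algorithm [27] needs $O(n^2)$ phases. Each phase has $O(nN)$ augmentations of cost $O(n^2)$. The total is $O(n^5N)$. ∎

### Proof of Lemma 5

*Merging.* The vector $p$ has dimension $m\le5n$. Formulas (7) and (9) are evaluated by comparing affine expressions in $T$. The difference of two such expressions is $\varepsilon T+\alpha\cdot p$, with $\varepsilon\in\{-1,0,1\}$ and $\alpha\in\{-2,\dots,2\}^m$.

The *type* of a settled subcarrier consists of its user order, the set $\{j:w_j=0\}$, its code, and the number of its list entries with $\lfloor\xi\rfloor\le T_-$. The type does not change as the interval shrinks. Choose $Q=O(n^3)$ so that every type and every list length fits in $Q$ bits.

On a settled subcarrier, each integer $\alpha\cdot p$ is at most $T_-$ or at least $T_+$. The type determines which of these holds. It also determines the sign of $\alpha\cdot p$, since zero is in the list. So for every comparison above, the type determines a weak inequality valid throughout $[T_-,T_+]$.

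It follows that every $c_j(T)$ is affine on this interval. Moreover, for each $A$, one index $j$ attains the minimum in (9) throughout the interval for all subcarriers of one type. This justifies Step 3. It also shows that the paths of one type can be replaced by a single path whose $\ell_j$, $u_j$ and $c_j(T)$ are the sums of theirs, without changing $g_T$. We store these sums in a binary trie indexed by type, at a cost of $n^{O(1)}$ per subcarrier.

*Cost of Step 2.* The candidates of a subcarrier form a range of indices, which binary search finds in $n^{O(1)}$ operations. Let $N'$ be the number of unsettled subcarriers in a round. There are at most $M=\min\{N,2^Q\}$ merged paths, so the round costs $n^{O(1)}(N'+M)$.

Let $\Psi\le QN'$ be the sum of the binary lengths of the nonzero candidate counts. At least $N'/2$ subcarriers lose at least half their candidates in the round. So $\Psi$ drops by at least $N'/2\ge\Psi/(2Q)$. Consequently the values of $N'$ sum to at most $2QN$, and there are $O(Q\log(QN))$ rounds.

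Finally, $M\log N\le(Q+1)N$. This is clear if $N\le2^Q$. Otherwise

$$M\log N=2^Q\big(Q+\log(N/2^Q)\big)\le QN+N.$$

Thus Step 2 costs $n^{O(1)}N$.

*Correctness of Step 4.* In iteration $r$, denote the level, set and step by $T_r,A_r,t_r$. Put $h_r=-g_{T_r}(A_r)>0$ and $\beta_r=\beta(A_r)$. Every $T_r$ is infeasible, so $T_-\le T_r<T^*\le T_+$.

Since $g_{T^*}(A_r)\ge0$, we have $\beta_r>0$ and $T_r+t_r\le T^*$. Hence if $T_r+t_r$ is feasible, it equals $T^*$. The choice of $t_r$ then gives $g_{T^*-1}(A_r)<0$, and Lemma 4 gives $0\le g_{T^*}(A_r)<N$.

*Number of iterations.* The sets $A_r$ and $A_{r+1}$ are minimizers at $T_r<T_{r+1}$. Adding the two minimality inequalities gives $\beta_{r+1}\le\beta_r$. Put $W_r=\beta_r(T^*-T_r)>0$.

If $T_r+2t_r$ is feasible, the distance to $T^*$ is at least halved. If it is infeasible, then

$$2t_r\beta_{r+1}=g_{T_{r+1}}(A_{r+1})-g_{T_r}(A_{r+1})<h_r\le t_r\beta_r.$$

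In both cases $W_{r+1}\le W_r/2$.

Let $V_r=g_{T^*}(A_r)=W_r-h_r$. For every iteration but the last,

$$0<W_{r+1}\le\beta_r(T^*-T_r-t_r)\le V_r\le W_r.$$

Hence $V_{r+2}\le V_r/2$.

The function $g=g_{T^*}$ is nonnegative and submodular. So both $g(X\cup Y)$ and $g(X\cap Y)$ are at most $g(X)+g(Y)$. For $k\ne k'$, let $X_{kk'}$ minimize $g$ among sets containing $k$ but not $k'$. Every nonempty proper set of users satisfies

$$A=\bigcup_{k\in A}\ \bigcap_{k'\notin A}X_{kk'}.$$

Therefore $\nu\le g(A)\le n^2\nu$, where $\nu=\max_{k\in A,\,k'\notin A}g(X_{kk'})$. The positive values of $g$ thus lie in at most $n^2$ intervals of the form $[\nu,n^2\nu]$. Each contains $O(\log n)$ of the $V_r$, so Step 4 uses $O(n^2\log n)$ tests. ∎

### Proof of Lemma 6

In a feasible instance, a user outside $U$ contributes equally to both terms of $g_T$. So replacing $A$ by $A\cap U$ does not change $g_T(A)$. Since $g_T(\emptyset)=g_T(U)=0$, the new $A$ is a nonempty proper subset of $U$. Both subinstances are feasible, because $b'$ solves them. Hence there are at most $2n-1$ calls. Prices outside $U$ play no role, as no feasible exchange involves those users.

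We use induction on $|U|$ and prove in addition that

$$\max_U\lambda-\min_U\lambda\le(|U|-1)\,n2^T\quad\text{for every feasible level }T.\tag{A2}$$

If Step 1 returns, each $b_i$ minimizes $P_i$ and the deviation is zero, so all claims hold. Assume that it does not.

*Price range.* Fixing entries shrinks $D_i$, so it cannot decrease any $s_j$ or $c_j(T)$. Thus $b'$ shows that $T^*$ is feasible for both subinstances. By induction and (10), the price range is at most

$$\big((|A|-1)+(|U\setminus A|-1)+1\big)\,n2^{T^*}.$$

This proves (A2), since $T^*$ is the least feasible level.

*Support.* Fix a subcarrier and drop its index. Write $j=j_i$ and $\bar c=c_j(T^*)$. Define

$$Y=\{y\in D:S_j(y)\le\bar c\},$$

$$Z=\{y\in D:S_j(y)=\bar c,\ \ y=\ell\text{ on }[j]\setminus A,\ \ y=u\text{ on }A\setminus[j]\}.$$

By Lemma 4a and (A1), every $y\in Y$ has $y(A)\le b'(A)$, with equality exactly when $y\in Z$. In particular, $b'\in Z$.

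Let $y$ minimize $F$ on $Y$, and suppose $y\notin Z$. Then the decomposition of $y-b'$ in Lemma 1 contains an exchange $z$ from $A$ to $U\setminus A$. By (8) and (10),

$$F(b'+z)-F(b')\ge-(n-1)2^{T^*}+n2^{T^*}>0.$$

Lemma 1 now gives $y-z\in Y$ and $F(y-z)<F(y)$, a contradiction. So the minimum of $F$ on $Y$ is attained in $Z$.

The elements of $Z$ are exactly the vectors $x^1+x^2-b'$, with $x^1$ and $x^2$ in the domains of the two subinstances. The vector $x^1-b'$ changes only partial sums before $j$, and $x^2-b'$ changes only those after $j$. Therefore

$$F(x^1+x^2-b')=F(x^1)+F(x^2)-F(b').$$

The price shift in Step 4 does not affect the minimizers in either subinstance, because $x(A)$ is constant in each. By induction, $b^1+b^2-b'$ minimizes $F$ on $Z$, and hence on $Y$. Lemma 2, applied to the set $[j]$, shows that Step 5 ends at a minimizer of $F$ on $D$.

*Deviation.* If $j\in\{0,n\}$ or $\bar c=v_j$, Step 5 makes no exchange. Otherwise $w_j>0$ and $\bar c\ge T^*-a_j$. After $t$ exchanges, another exchange into $[j]$ raises $P$ by at least

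$$w_j2^{\bar c+t}>2^{T^*+t-1}.$$

By (A2), it gains less than $n^2\,2^{T^*}$ from the prices. So Step 5 makes at most $2+2\log n$ exchanges per subcarrier.

Step 2 makes $g_{T^*}(A)<N$ exchanges in total. Let $d_1,d_2$ be the deviations of $b^1,b^2$ from $B'$. The triangle inequality gives

$$d\le d_1+d_2+N(3+2\log n),$$

and the stated bound follows by induction. By these exchange counts and Lemmas 4 and 5, each call costs $n^{O(1)}N$. ∎

### Proof of Lemma 7

Choose an optimal solution $b^*$ with least $\ell_1$ distance from $b$. Subject to this, minimize the distance on the subcarriers that are not kept. Decompose each $b_i^*-b_i$ by Lemma 1, and regard all the exchanges as arcs of a multigraph on the users.

Suppose this graph has a directed cycle, and let $z_i$ be the sum of the cycle's exchanges on subcarrier $i$. Since $b$ is supported, (5) gives $F_i(b_i^*-z_i)\le F_i(b_i^*)$. Also $\sum_iz_i=0$. So removing the cycle gives an optimal solution closer to $b$, which is impossible.

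The graph is therefore acyclic, and its net outdegrees are the $e_k$. It splits into $d$ simple paths. Hence $b^*$ differs from $b$ on at most $(n-1)d$ subcarriers.

Suppose one of them, $i$, is not kept, and let $z$ be one of its exchanges. Then $z$ is feasible at $b_i$, so $nd$ subcarriers were kept for $z$. One of these, $i'$, has $b^*_{i'}=b_{i'}$. By the selection rule and (5),

$$P_{i'}(b_{i'}+z)-P_{i'}(b_{i'})\le P_i(b_i+z)-P_i(b_i)\le P_i(b_i^*)-P_i(b_i^*-z).$$

Moving $z$ from $i$ to $i'$ preserves optimality and does not increase the total distance. It reduces the distance on the subcarriers that are not kept, a contradiction. ∎

### Proof of Lemma 8

By Lemma 7, pruning preserves feasibility and the optimal value. The loading on the remaining subcarriers stays supported.

*One balancing step.* Either all excesses in $A$ are at most $-\gamma/2$, or all those outside $A$ are at least $\gamma/2$. Since they sum to zero, $-e(A)\ge q$. Feasibility therefore guarantees that the lists in Step 3 contain at least $q$ entries.

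By Lemma 2, each list is nondecreasing, and each next entry is generated in $n^{O(1)}$ operations by trying all exchanges. Since $b_i$ minimizes $F_i$, the listed increments are nonnegative and all earlier increments of $\varphi_i$ are nonpositive.

After the step, all increments before the new value of $b_i(A)$ are at most $\delta$, and all later ones are at least $\delta$. So this value minimizes $\varphi_i(t)-\delta t$, and the new loading is supported by the new prices.

The excess changes by a sum $z$ of $q$ exchanges into $A$. Thus $\Phi$ changes by

$$2e\cdot z+\|z\|_2^2\le-2q\gamma+2q^2=-2\lfloor\gamma^2/4\rfloor\le-\gamma^2/3,$$

where the last inequality uses $\gamma\ge2$. Every $|e_k|$ is at most $(n-1)\gamma$, so $\Phi\le n^3\gamma^2$. Each step therefore multiplies $\Phi$ by at most $1-1/(3n^3)$.

*Total cost.* A *phase* is the work between two visits to Step 1. It has $O(n^3)$ balancing steps. During a phase, $q\le\sqrt{\Phi_0}$ and at most $n^4\sqrt{\Phi_0}$ subcarriers remain. By subsection 3-c, the phase and the following pruning cost $n^{O(1)}\sqrt{\Phi_0}$.

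The value $\sqrt{\Phi_0}$ starts at no more than $2d$ and is at least halved from one phase to the next. The first pruning costs $n^{O(1)}N$. The total is $n^{O(1)}(N+d)$.

*Step 4.* Here $\gamma\le1$, so the deviation is at most $n^2$, and pruning leaves at most $n^5$ subcarriers. Use the network of Lemma 4 at level $T_{\max}$, with the source replaced by supplies at the users and with the convex terms of (4) as costs on the path arcs.

The current flow is cheapest for its own supplies, because the loading is supported. The successive shortest path method preserves this property and, in a feasible instance, lowers the deviation by one with each unit augmentation [27, Chapters 9 and 14]. At most $n^2$ shortest-path computations in a network of size $n^{O(1)}$ therefore reach an optimum. ∎

### Proof of Theorem 1

Sort the users on each subcarrier in $O(Nn\log n)$ operations. Check that every $D_i$ is nonempty, that $B\ge\sum_i\ell_i$, and that $T_{\max}$ is feasible. Problem (2) is feasible exactly when all three checks pass.

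In that case, Lemma 6 gives a supported loading of deviation $O(nN\log n)$ in $n^{O(1)}N$ operations. Lemma 8 turns it into an optimal solution in a further $n^{O(1)}N$ operations. Since $n=K+1$, the theorem follows. ∎
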